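# Hybrid Steepest Descent Method for General Variational Inequalities with a Strongly Monotone Pair and a Nonreversing Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit hybrid steepest descent method for GVI$(F,g,C)$, where $F$ and $g$ are Lipschitzian and $C$ is the common fixed point set of finitely many nonexpansive mappings. It converges strongly whenever the pair $(F,g)$ is strongly monotone and $g$ or $-g$ is nonreversing. Neither $F$ nor $g$ has to be monotone, and the solution need not be a fixed point of $g$. For strongly monotone pairs in infinite dimension, we also determine exactly which systems of quadratic inequalities on $g$ admit a convergent method built from linear combinations of operator values. An application to the constrained generalized pseudoinverse is included.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F,g:H\to H$ are Lipschitzian. For $x,y\in H$ and a mapping $f$, write $\Delta x=x-y$ and $\Delta f=f(x)-f(y)$. The pair $(F,g)$ is *monotone* if always $\langle\Delta F,\Delta g\rangle\ge0$. It is *strongly monotone* if always $\langle\Delta F,\Delta g\rangle\ge\nu\|\Delta x\|^2$, for some $\nu>0$. Taking $g=I$ gives the usual notions for $F$.

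The general variational inequality, which goes back to Noor [1], asks for $u^*\in H$ with

$$\mathrm{GVI}(F,g,C):\qquad g(u^*)\in C,\qquad \langle F(u^*),v-g(u^*)\rangle\ge0\quad\forall v\in C.\tag{1.1}$$

Some authors test only $v\in C\cap g(H)$, which makes no difference when $g$ is onto. For $g=I$ the problem is denoted by VI$(F,C)$. When $C=\operatorname{Fix}(T)$ with $T$ nonexpansive, and $F$ is strongly monotone, Yamada [2] solved VI$(F,C)$ without projections as follows (see also [3]).

**Algorithm 1.1.** Starting from $u_0\in H$, put $u_{n+1}=Tu_n-\lambda_n\mu F(Tu_n)$.

Versions involving $g$ were given by Zeng et al. [4] and by Yao and Noor [5]. Yu and Chen [6] then studied the next scheme, in which $W_n$ is the W-mapping of a finite family with common fixed point set $C$.

**Algorithm 1.2.** Starting from $u_0\in H$, put

$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)W_nu_n-\lambda_n\mu_nF(W_nu_n)-\theta_n(g-I)(W_nu_n).\tag{1.2}$$

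Their conditions include $\alpha_n\in[a,b]\subset(0,1)$, $\sum\lambda_n=\infty$, $\theta_n\to0$ and $\lambda_n/\theta_n\to0$. They assume that $F$ is strongly monotone, that $g$ is $\delta$-strongly monotone with $\delta>1$, and that *the solution of* VI$(F,C)$ *is a fixed point of* $g$.

The last assumption cannot be dropped for (1.2). Take $H=\mathbb R$, $F=I$, $g=2I$, $C=[1,\infty)$ and $W_n=P_C$. Any limit of (1.2) lies in $C$, whereas the solution of (1.1) is $1/2$.

The methods known to us that avoid this assumption use the projection $P_C$ or a resolvent. Implicit methods [7–9] handle monotone pairs, but each step solves, at least approximately, a nonlinear equation or inclusion. Explicit methods need more than monotonicity of the pair. The classical analysis of [1] requires $I-g$ and $I-\rho F$ to be sufficiently strong contractions. Smith and Jalilzadeh [10] work in $\mathbb R^n$ and impose monotonicity or cocoercivity conditions on the residual $g-P_C(g-\rho F)$.

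This raises a question: what must be assumed about $g$ itself if (1.1) is to be solved from values of $F$, $g$ and $W_n$ alone?

Call $f:H\to H$ *nonreversing* if, for some $c>0$,

$$\|(1-t)\Delta x+t\,\Delta f\|\ge c\|\Delta x\|\qquad\forall x,y\in H,\ t\in[0,1].\tag{1.3}$$

This holds if $\|\Delta f\|/\|\Delta x\|$ is bounded away from zero and the angle between $\Delta f$ and $\Delta x$ is bounded away from $\pi$. Monotonicity restricts that angle to $\pi/2$. We prove the following.

1. If $(F,g)$ is strongly monotone and $g$ or $-g$ is nonreversing, then a method with one evaluation of $F$, $g$ and $W_n$ per step converges strongly to the solution. Theorem 3.3 proves this under somewhat weaker assumptions. Theorem 3.5 gives a version that needs no constants of the problem.
2. Let $H$ be infinite-dimensional, and let $g$ range over a class defined by quadratic inequalities in $\Delta x$ and $\Delta g$. Consider methods that form linear combinations of operator values. One of them handles all solvable problems with a strongly monotone pair if and only if the class does not contain both a positive and a negative multiple of $I$. In that case our method does so (Theorem 3.6).
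3. Let $F$ be $\eta$-strongly monotone and $k$-Lipschitzian, and let $g$ be $\delta$-strongly monotone and $\sigma$-Lipschitzian. The assumptions $\delta>1$ and $g(u^*)=u^*$ can then be replaced by $\eta^2/k^2+\delta^2/\sigma^2>1$, and this bound is sharp. The problems treated in [6] are covered as well (Corollary 3.7).

The weights of $W_n$ must satisfy the bounds (3.2) below, but their successive differences need not tend to zero. We claim no convergence rate. The papers [7–10] include degenerate problems that our results do not cover.

Several ingredients are classical. The variable $F(u)+g(u)$ is Minty's parametrization [11], used for (1.1) by He [7], and its coupling to the constraint is in the spirit of Douglas–Rachford splitting [12]. Our chains discretize the method of continuity (compare [13, 14]). We use separated time scales [15] and expanding truncations [16]. The shift is the standard obstruction to Krylov methods [17], and the geometric view of classes of mappings is that of [18].

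## 2. Preliminaries

The first two lemmas are standard.

**Lemma 2.1.** *Let $A:H\to H$ be $\mu$-strongly monotone and $L$-Lipschitzian, and let $0<\theta\le\mu/L^2$. Then $I-\theta A$ is $(1-\theta\mu/2)$-Lipschitzian. Moreover, $A$ is a bijection with Lipschitzian inverse, and* VI$(A,C)$ *has exactly one solution.*

*Proof.* We have $1-2\theta\mu+\theta^2L^2\le(1-\theta\mu/2)^2$. Apply the contraction principle to $I-\theta(A-y)$ and to $P_C(I-\theta A)$, and note that $\|\Delta A\|\ge\mu\|\Delta x\|$. ∎

**Lemma 2.2** ([19], demiclosedness). *If $T:H\to H$ is nonexpansive, $y_l\rightharpoonup y$ and $y_l-Ty_l\to0$, then $Ty=y$.*

**Definition 2.3.** A *chain* for $(F,g)$ is a list $h_0,\dots,h_m$, $m\ge1$, of linear combinations of $I,F,g$ such that $h_0=\pm I$, $h_m=F+g$, and every pair $(h_j,h_{j-1})$ is strongly monotone.

If $F+g$ is strongly monotone, then $I,\ F+g$ is a chain. If $F$ is strongly monotone and $(F,g)$ is monotone, then $I,\ F,\ F+g$ is a chain.

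**Lemma 2.4.**

(a) *Every member of a chain is a bijection with Lipschitzian inverse, and each $A_j=h_j\circ h_{j-1}^{-1}$ is strongly monotone.*

(b) *Let $(F,g)$ be monotone, and let $f=sF+(1-s)g$ with $s\in[0,1]$. If $f$ or $-f$ is nonreversing, then a chain exists.*

(c) *If $(F,g)$ is strongly monotone and has a chain, then $g$ is bijective and* (1.1) *has exactly one solution.*

*Proof.* (a) If $h_{j-1}$ is a bi-Lipschitzian bijection, then $A_j$ is Lipschitzian and strongly monotone. Lemma 2.1 and induction give the claim.

(b) Take $h_0=I$ if $f$ is nonreversing, and $h_0=-I$ otherwise. With $c$ from (1.3), choose an integer $p\ge2(1+\operatorname{Lip}f)/c$. Put $h_j=h_0+(j/p)(f-h_0)$ for $j\le p$. Then $\|\Delta h_{j-1}\|\ge c\|\Delta x\|$ and $\|\Delta h_j-\Delta h_{j-1}\|\le(c/2)\|\Delta x\|$, so

$$\langle\Delta h_j,\Delta h_{j-1}\rangle\ge\tfrac12c^2\|\Delta x\|^2 .$$

We may append $h_{p+1}=F+g$, because

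$$\langle\Delta F+\Delta g,\Delta f\rangle=s\|\Delta F\|^2+(1-s)\|\Delta g\|^2+\langle\Delta F,\Delta g\rangle\ge\|\Delta f\|^2\ge c^2\|\Delta x\|^2.$$

(c) The pair $(g,F+g)$ is strongly monotone. As in (a), $g$ is therefore a bi-Lipschitzian bijection, and $F\circ g^{-1}$ is Lipschitzian and strongly monotone. Problem (1.1) says that $g(u^*)$ solves VI$(F\circ g^{-1},C)$, so Lemma 2.1 applies. ∎

## 3. Chained hybrid steepest descent method

Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The W-mappings [20] are defined by

$$U_{n0}=I,\qquad U_{ni}=\delta_{ni}T_iU_{n,i-1}+(1-\delta_{ni})I,\qquad W_n=U_{nN}.\tag{3.1}$$

We assume throughout that, for some $\omega>0$,

$$\omega\le\delta_{ni}\le1-\omega\quad(i<N),\qquad \omega\le\delta_{nN}\le1.\tag{3.2}$$

In particular, $W_n\equiv T$ is allowed. Each $W_n$ is nonexpansive and fixes every point of $C$. We include a proof of the following familiar property.

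**Lemma 3.1.** *If $y_l\rightharpoonup y$ and $y_l-W_{n_l}y_l\to0$, then $y\in C$.*

*Proof.* Fix $p\in C$ and suppress the index $n_l$. Put $G_i=\|y_l-p\|^2-\|U_iy_l-p\|^2\ge0$. Then

$$G_i\ge\delta_iG_{i-1}+\delta_i(1-\delta_i)\|T_iU_{i-1}y_l-y_l\|^2.$$

Since $G_N\to0$, all $G_i\to0$, and hence $T_iU_{i-1}y_l-y_l\to0$ for $i<N$. The same holds for $i=N$ by the hypothesis and $\delta_N\ge\omega$. Thus $U_iy_l-y_l\to0$ and $T_iy_l-y_l\to0$ for every $i$. Apply Lemma 2.2. ∎

**Algorithm 3.2.** Fix a chain, points $u_0,w_0\in H$, a radius $R_0\in(0,\infty]$, and parameters $\alpha_n\in(0,1)$ and $\lambda_n,\theta_{n1},\dots,\theta_{nm}>0$. For a state $X=(x^0,\dots,x^m,w)\in H^{m+2}$, write

$$u=h_0(x^0),\qquad z=x^m,\qquad d=g(u)-w.$$

Its trial successor $\widehat X$ at step $n$ is given by

$$\begin{aligned}
\widehat x^{\,j-1}&=x^{j-1}-\theta_{nj}\big(h_j(u)-x^j\big),\qquad 1\le j\le m,\\
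\widehat x^{\,m}&=z-\lambda_nd,\\
\widehat w&=\alpha_nw+(1-\alpha_n)W_nw-\lambda_n\big(F(u)-d\big).
\end{aligned}\tag{3.3}$$

Begin with $X_0=(h_0(u_0),\dots,h_m(u_0),w_0)$. At step $n$, compute $\widehat X$ from $X_n$. If $\|\widehat X-X_0\|\le R_n$, put $X_{n+1}=\widehat X$ and $R_{n+1}=R_n$. Otherwise *restart*: put $X_{n+1}=X_0$ and $R_{n+1}=2R_n$.

A subscript $n$ marks the quantities belonging to $X_n$. All the vectors $h_j(u_n)$ are obtained from $u_n$, $F(u_n)$ and $g(u_n)$. Our main result follows.

**Theorem 3.3.** *Let the Lipschitzian pair $(F,g)$ have a chain. Let $u^*$ be a solution of* (1.1) *such that*

$$\inf_{\varepsilon\le\|u-u^*\|\le1/\varepsilon}\langle F(u)-F(u^*),\,g(u)-g(u^*)\rangle>0\qquad\forall\varepsilon\in(0,1).\tag{3.4}$$

*There is $\tau>0$, depending only on $m$ and on the Lipschitz and monotonicity constants of the chain, with the following property. Suppose that*

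(i) *$\sum_n\lambda_n=\infty$ and $\lambda_n/(\alpha_n(1-\alpha_n))\to0$;*

(ii) *$\theta_{n1}\le\tau$ and $\theta_{n,j+1}\le\tau\theta_{nj}$ for $1\le j<m$ and all large $n$;*

(iii) *$\lambda_n/\theta_{nm}\to0$.*

*Then Algorithm 3.2 with $R_0<\infty$ restarts finitely often, and $u_n\to u^*$ and $w_n\to g(u^*)$ in norm.*

*If $(F,g)$ has a chain and is strongly monotone, then such a $u^*$ exists, and the conclusion also holds for $R_0=\infty$.*

*Proof.* Steps 1–3 concern an arbitrary state $X$ and an index $n$ large enough for (ii). The letter $M$ denotes constants independent of $X$ and $n$. Put

$$h=F+g,\qquad z^*=h(u^*),\qquad w^*=g(u^*),\qquad \xi=z-h(u),\qquad r=\|w-W_nw\|.$$

*Step 1. The error along the chain.* By Lemma 2.4(a), there is $L\ge1$ such that every $h_j\circ h_i^{-1}$ is $L$-Lipschitzian and every $A_j$ is $(1/L)$-strongly monotone. Set

$$\gamma_j=(8L^3)^{j-m},\qquad \tau=\frac{\gamma_1}{16mL^3},\qquad \kappa=\frac1{4L},$$

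$$e_j=\|x^{j-1}-A_j^{-1}x^j\|,\qquad \bar e_j=\sum_{i=1}^je_i,\qquad E=\sum_{j=1}^m\gamma_je_j .$$

Let $p^j=h_j^{-1}(x^j)$, so that $p^0=u$. Since $e_i=\|h_{i-1}(p^{i-1})-h_{i-1}(p^i)\|$, we have $\|h_j(p^{i-1})-h_j(p^i)\|\le Le_i$. Telescoping gives

$$\|h_j(u)-A_jx^{j-1}\|\le L\bar e_{j-1},\qquad \|h_j(u)-x^j\|\le L\bar e_j,\qquad \|\xi\|\le LE/\gamma_1.\tag{3.5}$$

Write $\theta_j=\theta_{nj}$. By (3.3),

$$\begin{aligned}\widehat x^{\,j-1}-A_j^{-1}\widehat x^{\,j}={}&(I-\theta_jA_j)(x^{j-1})-(I-\theta_jA_j)(A_j^{-1}x^j)\\&+\theta_j\big(A_jx^{j-1}-h_j(u)\big)+\big(A_j^{-1}x^j-A_j^{-1}\widehat x^{\,j}\big).\end{aligned}$$

Since $\theta_j\le L^{-3}$, Lemma 2.1 and (3.5) yield

$$\widehat e_j\le\Big(1-\frac{\theta_j}{2L}\Big)e_j+L\theta_j\bar e_{j-1}+\begin{cases}L^2\theta_{j+1}\bar e_{j+1},&j<m,\\ L\lambda_n\|d\|,&j=m.\end{cases}\tag{3.6}$$

Multiply by $\gamma_j$, sum over $j$, and collect the coefficient of $e_i$ in the terms containing a bar. If $i>1$, the index $j=i-1$ contributes $\gamma_{i-1}L^2\theta_i=\gamma_i\theta_i/(8L)$. There are at most $2m$ other contributions. Each contains some $\theta_l$ with $l>i$, and is therefore at most $L^2\tau\theta_i$. Together they are at most $\gamma_1\theta_i/(8L)$.

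The collected coefficient is thus at most $\gamma_i\theta_i/(4L)$. Since $\theta_i\ge\theta_m$, we get $\widehat E\le(1-\kappa\theta_{nm})E+L\lambda_n\|d\|$. By convexity of the square,

$$\widehat E^2\le(1-\kappa\theta_{nm})E^2+\frac{L^2\lambda_n^2\|d\|^2}{\kappa\theta_{nm}}.\tag{3.7}$$

*Step 2. The distance to the solution.* This step does not use the chain property. With $\Delta F=F(u)-F(u^*)$ and $\Delta g=g(u)-g(u^*)$, put

$$D=\|z-z^*\|^2+\|w-w^*\|^2,\qquad Q=\langle\Delta F,\Delta g\rangle+\|d\|^2,\qquad P=Q+\langle F(u^*),w-w^*\rangle.$$

Both terms of $Q$ are nonnegative, by (3.4). From $z-z^*=\Delta F+\Delta g+\xi$ and $w-w^*=\Delta g-d$ we obtain the identity

$$\langle d,z-z^*\rangle+\langle F(u)-d,w-w^*\rangle=P+\langle d,\xi\rangle.\tag{3.8}$$

Let $a_n=\alpha_n(1-\alpha_n)$ and $B=\|d\|+\|F(u)-d\|$. The point $v=\alpha_nw+(1-\alpha_n)W_nw$ satisfies $\|v-w\|\le r$ and $\|v-w^*\|^2\le\|w-w^*\|^2-a_nr^2$. Expanding the squares in $\widehat D$ and using (3.8), we find

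$$\begin{aligned}\widehat D&\le D-2\lambda_nP-a_nr^2+2\lambda_nB(r+\|\xi\|)+\lambda_n^2B^2\\&\le D-2\lambda_nP-\frac{a_n}2r^2+2\lambda_nB\|\xi\|+\frac{3\lambda_n^2B^2}{a_n}.\end{aligned}\tag{3.9}$$

Along any bounded sequence of states, with any indices $n$, we have the implication

$$r\to0,\quad \xi\to0,\quad \limsup P\le0\qquad\Longrightarrow\qquad D\to0.\tag{3.10}$$

Indeed, Lemma 3.1 puts all weak cluster points of $w$ in $C$. By (1.1), $\liminf\langle F(u^*),w-w^*\rangle\ge0$, and so $Q\to0$. Hence $d\to0$, and $u\to u^*$ by (3.4). It follows that $w=g(u)-d\to w^*$ and $z=h(u)+\xi\to z^*$.

*Step 3. A descent inequality.* Put $V=D+E^2$ and $X^*=(h_0(u^*),\dots,h_m(u^*),w^*)$. We have

$$\big|\,e_j-\|x^{j-1}-h_{j-1}(u^*)\|\,\big|\le L\|x^j-h_j(u^*)\|.$$

Therefore $V$ lies between two positive constant multiples of $\|X-X^*\|^2$. In particular, $B^2\le M(1+V)$.

Let $s_n=\min\{a_n,\theta_{nm}\}$, so that $\lambda_n/s_n\to0$ and $\lambda_n\to0$. By (3.5),

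$$2\lambda_nB\|\xi\|\le\tfrac12\kappa\theta_{nm}E^2+M\lambda_n^2B^2/\theta_{nm}.$$

Adding (3.7) and (3.9) now gives

$$\widehat V\le V-2\lambda_nP-\frac{\kappa s_n}2(r^2+E^2)+M\frac{\lambda_n^2}{s_n}(1+V).\tag{3.11}$$

We claim that, whenever $0<2\varepsilon<\Lambda$, there are $\beta>0$ and $n_0$ such that

$$n\ge n_0,\quad V\le\Lambda\qquad\Longrightarrow\qquad \widehat V\le\max\{V-\beta\lambda_n,\ 2\varepsilon\}.\tag{3.12}$$

For $V<\varepsilon$ this follows from (3.11) and $\lambda_n\to0$. Suppose it fails in the range $\varepsilon\le V\le\Lambda$. Then there are indices $n_l\to\infty$ and states in this range with $\widehat V-V>-\lambda_{n_l}/l$. Along them, (3.11) gives

$$2P+\frac{\kappa s_{n_l}}{2\lambda_{n_l}}(r^2+E^2)\le o(1).$$

As $P$ is bounded, $r\to0$, $E\to0$ and $\limsup P\le0$. By (3.5) and (3.10), $V\to0$, which contradicts $V\ge\varepsilon$.

*Step 4. Boundedness.* Let $R_0<\infty$, and take $\Lambda=V(X_0)+1$ and $\varepsilon=1/4$ in (3.12). After a restart later than $n_0$, all states and trial states lie in the bounded set $\{V\le\Lambda\}$. Each restart doubles the radius, so only finitely many restarts occur. The radius is then eventually constant, and $\{X_n\}$ is bounded.

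Now let $(F,g)$ be strongly monotone. Lemma 2.4(c) supplies $u^*$, and (3.4) is clear. Since $Q\ge\nu\|u-u^*\|^2+\|d\|^2$, we have $V\le M_1(Q+E^2)$ for some constant $M_1>0$. For large $n$, $\kappa s_n/2\ge2\lambda_n$. Hence, when $R_0=\infty$, (3.11) gives

$$\begin{aligned}V_{n+1}&\le V_n+\lambda_n\big(-2V_n/M_1+2\|F(u^*)\|\sqrt{V_n}+o(1)(1+V_n)\big)\\&\le(1-\lambda_n/M_1)V_n+M\lambda_n\end{aligned}$$

for large $n$. Thus $\{V_n\}$ is bounded in this case too.

*Step 5. Convergence.* Fix $\varepsilon>0$ and $\Lambda>2\varepsilon+\sup_nV_n$. For large $n$ there is no restart, so $V_{n+1}\le\max\{V_n-\beta\lambda_n,2\varepsilon\}$. Since $\sum\lambda_n=\infty$, eventually $V_n\le2\varepsilon$. Hence $X_n\to X^*$. ∎

The chain and the number $\tau$ need not be known, because they can be searched for during the run.

**Algorithm 3.4.** A *candidate* consists of a rational $t\in(0,1)$ and a list $h_0=\pm I,\ h_1,\dots,h_m=F+g$ of combinations of $I,F,g$ with rational coefficients. Fix a sequence in which every candidate occurs infinitely often.

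In stage $l=1,2,\dots$, take the $l$th candidate, start from its state $X_0$, and iterate (3.3) with

$$\alpha_n=\tfrac12,\qquad\lambda_n=\frac1{n+1},\qquad\theta_{nj}=t^j.$$

Pass to the next stage as soon as $\|\widehat X-X_0\|>l$, or the sum of $\|z_n-F(u_n)-g(u_n)\|^2$ over the current stage exceeds $l$. The counter $n$ increases at every step and is never reset.

**Theorem 3.5.** *Let the Lipschitzian pair $(F,g)$ have a chain, and let* (1.1) *have a solution $u^*$ satisfying* (3.4). *Then Algorithm 3.4 has finitely many stages and $u_n\to u^*$ in norm.*

*Proof.* A small change in the coefficients of $h_1,\dots,h_{m-1}$ preserves the chain property. Hence some candidate is a chain with $t\le\tau$. Fix such a candidate.

Suppose there are infinitely many stages. In every sufficiently late stage using this candidate, (3.12) keeps all states and trial states in $\{V\le V(X_0)+1\}$. Since $E(X_0)=0$, summing (3.7) over the stage and using (3.5) gives

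$$\sum\|\xi_n\|^2\le M\sum E_n^2\le M'\sum_{n\ge0}\lambda_n^2<\infty.$$

These bounds do not depend on $l$. For large $l$ such a stage never ends, a contradiction.

In the last stage the states are bounded and $\xi_n\to0$, whether or not its candidate is a chain. Thus (3.9) reads

$$D_{n+1}\le D_n-2\lambda_nP_n-r_n^2/8+o(\lambda_n).$$

Fix $\varepsilon>0$. Along a subsequence with $D_n\ge\varepsilon$ and $\liminf(D_{n+1}-D_n)/\lambda_n\ge0$, we would have $r_n\to0$ and $\limsup P_n\le0$. This is excluded by (3.10). Hence $D_{n+1}\le\max\{D_n-\beta\lambda_n,2\varepsilon\}$ for some $\beta>0$ and all large $n$.

As in Step 5, $D_n\to0$. Therefore $h(u_n)=z_n-\xi_n\to h(u^*)$, and Lemma 2.4(a) gives $u_n\to u^*$. ∎

We turn to the sharpness of the assumption on $g$. A *quadratic class* $\mathcal G$ consists of all $f:H\to H$ that satisfy

$$a\|\Delta x\|^2+b\langle\Delta f,\Delta x\rangle+c\|\Delta f\|^2\ge0\qquad\forall x,y\in H\tag{3.13}$$

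for every $(a,b,c)$ in a given subset of $\mathbb R^3$. With prescribed constants, strong monotonicity, hypomonotonicity, relaxed cocoercivity, Lipschitz continuity, and any combination of these define quadratic classes.

Call $(F,g,T)$ a *$\mathcal G$-problem* if $(F,g)$ is a strongly monotone Lipschitzian pair, $g\in\mathcal G$, $T$ is nonexpansive, and GVI$(F,g,\operatorname{Fix}T)$ has a solution. That solution is necessarily unique.

A *deterministic method* successively requests values of $F$, $g$ and $T$. Each request and each output is an arbitrary function of the finitely many values received before it. It is a *span method* if all requested points and outputs lie in the linear span of those values and of finitely many vectors fixed in advance. Algorithms 1.1, 1.2, 3.2 and 3.4 are span methods.

**Theorem 3.6.** *Let $H$ be infinite-dimensional and let $\mathcal G$ be a quadratic class. The following are equivalent.*

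(a) *$\mathcal G$ does not contain both a positive and a negative multiple of $I$.*

(b) *Algorithm 3.4 with $W_n\equiv T$ converges strongly to the solution of every $\mathcal G$-problem.*

(c) *Some span method converges strongly to the solution of every $\mathcal G$-problem.*

*If $H$ is nonseparable, "span method" in* (c) *may be replaced by "deterministic method".*

*Proof.* (a)⇒(b). In a $\mathcal G$-problem, $\|\Delta g\|/\|\Delta x\|$ is bounded above and bounded away from zero. Suppose that $g$ is not nonreversing. Then there are pairs of distinct points and numbers $t_l\to t\in[0,1]$ such that

$$\|(1-t_l)\Delta x+t_l\Delta g\|/\|\Delta x\|\to0.$$

The two bounds force $0<t<1$. With $s=(1-t)/t>0$, we get $\|\Delta g+s\Delta x\|/\|\Delta x\|\to0$. Dividing (3.13) by $\|\Delta x\|^2$ and passing to the limit gives $a-bs+cs^2\ge0$ for every defining triple. Thus $-sI\in\mathcal G$.

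In the same way, if $-g$ is not nonreversing, then $\mathcal G$ contains a positive multiple of $I$. By (a), one of $\pm g$ is nonreversing. Lemma 2.4 and Theorem 3.5 give (b).

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $sI,-tI\in\mathcal G$ with $s,t>0$, and put $q=(s-t)/(s+t)\in(-1,1)$. Write $H=H_1\oplus H_2$, where $H_1$ is infinite-dimensional and $H_2$ has an orthonormal basis $v_0,v_1,\dots$. For a linear isometry $U$ of $H$, not necessarily onto, define

$$g_U(x)=\frac{s+t}2(U+qI)x-v_0.$$

The vectors $y_\pm=(\Delta x\pm U\Delta x)/2$ are orthogonal, with $\Delta x=y_++y_-$ and $\Delta g_U=sy_+-ty_-$. So the left side of (3.13) equals

$$(a+bs+cs^2)\|y_+\|^2+(a-bt+ct^2)\|y_-\|^2\ge0.$$

Hence $g_U\in\mathcal G$. Also $\min\{s,t\}\|\Delta x\|\le\|\Delta g_U\|\le\max\{s,t\}\|\Delta x\|$. If $U$ is onto, then $U+qI$ is invertible. In that case $(g_U,g_U,I)$ is a $\mathcal G$-problem, and its solution $u_U^*$ is the zero of $g_U$.

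Let $S$ be the isometry equal to $I$ on $H_1$ with $Sv_i=v_{i+1}$. The vector $y=\sum_{i\ge0}(-q)^iv_i$ satisfies $(S^*+qI)y=0$. Consequently $\langle g_S(x),y\rangle=-1$, and

$$\|g_S(x)\|\ge\sqrt{1-q^2}\qquad\forall x\in H.\tag{3.14}$$

Run the given method on $(g_S,g_S,I)$. We choose a closed subspace $Y$ containing all its requested points and outputs.

For a span method, take $Y=Y_1\oplus H_2$, where $Y_1$ is spanned by the $H_1$-components of the fixed vectors. This works because $g_S(Y)\subset Y$. Here $Y^\perp$ is infinite-dimensional and $(SY)^\perp=Y^\perp\oplus\mathbb Rv_0$.

For a deterministic method in a nonseparable space, take the closed span of the countably many points involved. Here $Y^\perp$ and $(SY)^\perp$ both have the Hilbert dimension of $H$.

In either case, $S|_Y$ extends to an isometry $U$ of $H$ onto $H$. Since $g_U=g_S$ on $Y$, the method has the same run on the $\mathcal G$-problem $(g_U,g_U,I)$. By (3.14), all its outputs satisfy

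$$\|u_n-u_U^*\|\ge\sqrt{1-q^2}\,/\max\{s,t\},$$

contrary to (c). ∎

We now return to the setting of [6]. For the chain $I,\ F+g$ and $R_0=\infty$, Algorithm 3.2 becomes

$$\begin{aligned}
u_{n+1}&=u_n-\theta_n\big(F(u_n)+g(u_n)-z_n\big),\\
z_{n+1}&=z_n-\lambda_n\big(g(u_n)-w_n\big),\\
w_{n+1}&=\alpha_nw_n+(1-\alpha_n)W_nw_n-\lambda_n\big(F(u_n)-g(u_n)+w_n\big).
\end{aligned}\tag{3.15}$$

The inequalities for $F$ and $g$ below are assumed on all of $H$. The proof in [6] likewise applies them at points that need not lie in $C$.

**Corollary 3.7.** *Let $F$ be $\eta$-strongly monotone and $k$-Lipschitzian, and let $g$ be $\delta$-strongly monotone and $\sigma$-Lipschitzian, where $0<\eta\le k$ and $0<\delta\le\sigma$. Let $\alpha_n\in[a,b]\subset(0,1)$, $\sum\lambda_n=\infty$, $\theta_n\to0$ and $\lambda_n/\theta_n\to0$.*

(a) *If $\eta^2/k^2+\delta^2/\sigma^2>1$, then* (1.1) *has a unique solution, and $\{u_n\}$ in* (3.15) *converges strongly to it.*

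(b) *For any constants with $\eta^2/k^2+\delta^2/\sigma^2\le1$, there are such $F,g$ on $\mathbb R^2$ and a line $C$ for which* (1.1) *has no solution.*

(c) *Suppose that $\delta>1$ and that $g$ fixes the solution $u^*$ of* VI$(F,C)$. *Replace $F$ in* (3.15) *by $\widetilde F=F+t(g-I)$, where $t>k/(\delta-1)$. Then $u_n\to u^*$ in norm.*

*Proof.* Put $\varphi=\arccos(\eta/k)$ and $\psi=\arccos(\delta/\sigma)$. The inequality in (a) is equivalent to $\varphi+\psi<\pi/2$.

(a) The vectors $\Delta F$ and $\Delta g$ make angles at most $\varphi$ and $\psi$ with $\Delta x$. Hence $\langle\Delta F,\Delta g\rangle\ge\eta\delta\cos(\varphi+\psi)\|\Delta x\|^2$. Since $F+g$ is strongly monotone, Theorem 3.3 applies with $m=1$.

(b) Choose $\varphi'\in[0,\varphi]$ and $\psi'\in[0,\psi]$ with $\varphi'+\psi'=\pi/2$. On $\mathbb R^2=\mathbb C$, take $F(u)=ke^{i\varphi'}u+1$, $g(u)=\sigma e^{-i\psi'}u$ and $C=\mathbb R$. If $g(u)\in C$, then $\operatorname{Re}F(u)=1$. A solution would need $\operatorname{Re}F(u)=0$.

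(c) We have

$$\langle\Delta\widetilde F,\Delta g\rangle\ge\|\Delta g\|\big(t\|\Delta g\|-(t+k)\|\Delta x\|\big)\ge\delta\big(t(\delta-1)-k\big)\|\Delta x\|^2,$$

and $\widetilde F+g$ is strongly monotone. Since $g(u^*)=u^*$ and $\widetilde F(u^*)=F(u^*)$, the point $u^*$ solves GVI$(\widetilde F,g,C)$. Apply Theorem 3.3. ∎

**Example 3.8.** On $H=\mathbb C$, let $g(0)=0$ and

$$g(x)=e^{i\phi(|x|)}x,\qquad \phi(r)=\frac{2\pi}3\sin\frac{\log r}{10}.$$

For $0<|y|\le|x|$,

$$|\Delta g-e^{i\phi(|x|)}\Delta x|\le\frac\pi{15}|y|\log\frac{|x|}{|y|}\le\frac\pi{15}|\Delta x|,$$

and the left side vanishes for $y=0$. Also $|1-t+te^{i\phi}|\ge1/2$ for $t\in[0,1]$ and $|\phi|\le2\pi/3$. So $g$ is Lipschitzian and nonreversing. Theorem 3.3 therefore applies to $F=G\circ g$ for every strongly monotone Lipschitzian $G$ and every $C$.

On each ray, $g(x)/x$ takes all three cube roots of unity as values. Thus neither $g$ nor $-g$ is monotone. Since these roots sum to zero, no real-linear $B$ makes $B\circ g$ strictly monotone. For $F=g$ and $C=H$, the residual used in [10] is a positive multiple of $g$, and it violates the monotonicity and cocoercivity assumptions made there.

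**Remark 3.9.** In finite dimension, (3.4) holds as soon as $\langle\Delta F,\Delta g\rangle>0$ for $x\ne y$. Theorem 3.3 thus also covers solvable problems in which $g$ is not onto, such as those with $F=I$ and $g=\tanh$ on $\mathbb R$.

## 4. Application to constrained generalized pseudoinverse

Let $K\subset H$ be nonempty, closed and convex, let $A$ be a bounded linear operator on $H$, and let $b\in H$. Suppose that

$$S_b=\operatorname*{argmin}_{x\in K}\|Ax-b\|^2\ne\emptyset.\tag{4.1}$$

Let $\Phi:H\to\mathbb R$ be differentiable with a strongly monotone Lipschitzian gradient $\Phi'$.

**Definition 4.1** (see [3, 6]). The value $\widehat A_{K,\Phi}(b)$ of the $K$-constrained generalized pseudoinverse is the unique minimizer of $\Phi$ over $S_b$.

For $\rho>0$ with $\rho\|A\|^2\le2$, the mapping

$$Tx=P_K\big(x-\rho A^*(Ax-b)\big)\tag{4.2}$$

is nonexpansive. The optimality condition for (4.1) gives $\operatorname{Fix}(T)=S_b$.

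In [6, Theorem 4.4], the point $\widehat A_{K,\Phi}(b)$ must be fixed by $g$. The next theorem needs no such relation, and it also finds the input that $g$ maps to this point.

**Theorem 4.2.** *Let $g$ be Lipschitzian, with $g$ or $-g$ nonreversing. Put $F=\Phi'\circ g$ and $W_n\equiv T$. Then there is exactly one $u^*$ with $g(u^*)=\widehat A_{K,\Phi}(b)$, and $(F,g)$ has a chain. Under conditions* (i)–(iii) *of Theorem 3.3, Algorithm 3.2 with any $R_0\in(0,\infty]$ gives $u_n\to u^*$ and $w_n\to\widehat A_{K,\Phi}(b)$ in norm.*

*Proof.* Let $\eta$ be the modulus of strong monotonicity of $\Phi'$. Taking $t=1$ in (1.3) gives

$$\langle\Delta F,\Delta g\rangle\ge\eta\|\Delta g\|^2\ge\eta c^2\|\Delta x\|^2.$$

By Lemma 2.4, a chain exists and GVI$(F,g,S_b)$ has exactly one solution. A point $u$ solves this problem precisely when $g(u)$ minimizes $\Phi$ over $S_b$. Theorem 3.3 completes the proof. ∎
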